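# A Tight Bound on the Compositionality Gap in the Skill Theory of Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can be competent on several skills and still fail when they are needed together. We ask how often this can happen in the statistical framework of Arora and Goyal, where each piece of text uses $k$ random skills and the model has loss at most $\theta$. The results are: (a) The fraction of $t$-tuples of skills whose error exceeds that of every proper sub-tuple by at least $\eta$ is at most
$$\theta\left(C\,\frac{t\log(4/\eta)+\eta^{-2}}{k}\right)^{t}$$
for an absolute constant $C$, however the errors are placed. (b) This is optimal apart from the value of $C$ when the loss is unconstrained, and at every loss level once $t\ge\log_2(1/\eta)$. (c) The bound comes from a dimension-free inequality for arbitrary bounded functions of independent variables. It extends the classical bound on the number of pivotal players to sets in which every member is pivotal.

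## 1 Introduction

Language models often answer each part of a question correctly and get the whole wrong. Press et al. [14] named the frequency of this event the *compositionality gap*, and it is still observed in recent models [18]. Arora and Goyal [3] gave a theory of why competence on combinations of skills emerges with scale. Their theory bounds the fraction of skill tuples on which a model is incompetent. It does not separate a tuple that contains an unlearnt skill from a tuple whose parts have all been learnt.

This paper asks about the second kind: **how many combinations can a model fail on while doing markedly better on each of their parts?** We have not seen this question raised in the framework. There are three difficulties.

1. The loss says nothing about where errors occur, so we must allow the worst placement.
2. One text contains $\binom kt$ tuples, so a single mistake can count against very many of them.
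3. Error rates are not monotone. A text containing a difficult tuple may be easy.

### 1.1 Our contributions

Call a $t$-tuple an *$\eta$-compositional failure* if its error rate exceeds that of each proper sub-tuple by at least $\eta$. Throughout, $0<\eta\le1$ and
$$L=\log_2(4/\eta),\qquad \Lambda=tL+\eta^{-2}.$$

(i) *Total failures.* Tuples with error $1$ whose $(t-1)$-sub-tuples all have competence at least $\eta$ have measure at most $\theta\eta^{-t}/\binom kt$ (Theorem 4).

(ii) *General failures.* The $\eta$-compositional failures have measure at most $\theta(C\Lambda/k)^t$ (Theorem 5).

(iii) *Matching examples.* Each of the two terms of $\Lambda$ is forced by a simple error pattern (Theorem 6).

**An inequality for product spaces:** Let $f$ be any $[0,1]$-valued function of independent variables. Count the $t$-sets $A$ for which forgetting any one variable of $A$ moves $E[f\mid X_A]$ by at least $\eta$. We show that the expected count is at most
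$$\operatorname{Var}(f)\left(C\Big(\log\frac4\eta+\frac1{t\eta^2}\Big)\right)^t. \tag{1}$$
Neither symmetry nor monotonicity is assumed, and the number of variables does not appear.

**Paper organization:** Section 2 reviews earlier work. Sections 3 and 4 motivate and define compositional failures. Section 5 treats total failures and Section 6 the general case. The main technical lemma is proved in the Appendix.

## 2 Preliminaries

**Theories of skills:** Work after [3] has modelled emergence through prerequisites among skills [13] and through exactly solvable learning problems [12]. He et al. [8] bound the error on composed tasks in terms of coverage by the training distribution. We keep the setting of [3], which has no model of training.

**Pivotal variables:** The case $t=1$ of (1) is the familiar $O(\eta^{-2})$ bound on pivotal players; see Al-Najjar and Smorodinsky [1] and Gradwohl et al. [6]. Small sets that shift a conditional mean also occur as *boosters* in the theory of sharp thresholds [5, 7]. There the aim is to show that such sets exist. Here we bound the number in which every member is needed.

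**Sunflowers:** The closest tool for large $t$ is the robust sunflower lemma of Alweiss, Lovett, Wu and Zhang [2], in its refined form (see [17]). For the minterms of a monotone Boolean function, it bounds the expected count in (1) by $(C\log(t/\eta))^t$. The $\log t$ cannot be removed from that lemma [2]. Inequality (1) removes it from the count, and also covers non-monotone functions and sets that do not determine $f$.

**Borrowed ideas:** Our induction produces a spread family as in [2]. We analyse it with the planted model of Mossel, Niles-Weed, Sun and Zadik [11], and Step 1 of the Appendix is a variant of their overlap estimate. Random arrival times are used as in Radhakrishnan's proof of Bregman's theorem [15]. Choosing a noise level at which the posterior is stable is an idea from [10, 16].

### 2.1 Shearer's inequality

Let $Y$ be a finite-valued random vector, $\nu$ a product law for it, and $\rho$ any other law. Let $J$ be independent of $Y$ and contain each index independently with probability $r$. Shearer's inequality [4], in its relative entropy form [9], states that $E_J\,KL(\rho_J\|\nu_J)\le r\,KL(\rho\|\nu)$. Data processing gives the form we use. Here $H\le\ln2$ is the binary entropy in nats.

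**Lemma 1.** *If an event determined by $(J,Y_J)$ has probability $p$ when $Y\sim\rho$ and probability $q$ when $Y\sim\nu$, then*
$$p\ln(1/q)-H(p)\le r\,KL(\rho\|\nu).$$

## 3 Inherited Failures and Compositional Failures

Suppose a set of skills of measure $p$ is unlearnt, and the model errs exactly on the texts that use one of them. The loss is $\theta=1-(1-p)^k$. A fraction $1-(1-\theta)^{t/k}\ge t\theta/k$ of the $t$-tuples then have error $1$. Any bound on *all* failing tuples must be at least this large, and this quantity grows with $t$. Yet each of these failures is inherited from a single skill.

Now suppose the model errs exactly when a text uses at least $t$ skills from that set. A $t$-tuple from the set has error $1$, while its proper sub-tuples have error at most $kp$. For small $p$ these are failures of composition. Their measure is $p^t$ and the loss is at most $\binom ktp^t$, so their measure is at least the loss divided by $\binom kt$.

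We will see that no placement of errors improves on the second example by more than a factor exponential in $t$, for fixed $\eta$.

## 4 Mathematical Framework

We work in one degree-$k$ skill cluster of [3]. There is a finite set $S$ of skills with a probability measure $\mu$ of full support. A text-piece is produced by drawing $k$ skills independently from $\mu$ and passing them, unordered, to an arbitrary procedure that writes a text and its cloze questions. Texts are weighted by the law of this process. The model's error on a text is a number in $[0,1]$.

**Definition 2 (Error rates).** Let $f(s_1,\dots,s_k)$ be the expected error on a text generated from $s_1,\dots,s_k$, and let $X\sim\mu^k$. The *loss* is $Ef(X)$. The *error rate* of a tuple $(s_1,\dots,s_t)$ is $Ef(s_1,\dots,s_t,X_{t+1},\dots,X_k)$. Its *competence* is one minus its error rate.

These are the statistical tasks that [3] associates with tuples. We assume only that $f:S^k\to[0,1]$ is symmetric and $Ef\le\theta$.

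**Definition 3 (Compositionality gap).** An entry of a tuple is *$\eta$-pivotal* if deleting it changes the error rate by at least $\eta$ in absolute value. A tuple is *$\eta$-irreducible* if all its entries are $\eta$-pivotal. The *compositionality gap* is the $\mu^t$-measure of the $\eta$-compositional failures.

**Note:** Every $\eta$-compositional failure is $\eta$-irreducible. Our main upper bound is for irreducible tuples, and our examples consist of compositional failures.

For a set $A$ of positions, write $M_A=E[f\mid X_A]$, regarded as a fixed function of $X_A$. It is the error rate of the tuple $X_A$. We abbreviate $A\setminus\{v\}$ to $A-v$.

## 5 Analysis of the Gap (total failures)

**Key hurdle:** The Efron–Stein decomposition of $f$ has $\binom kt$ orthogonal terms of order $t$, so each has second moment at most $\theta/\binom kt$. One might hope that this term is large at every compositional failure. That is false. The term is an alternating sum of the error rates of all $2^t$ sub-tuples, and for $t\ge2$ it vanishes if, for example, each skill adds $\eta$ to the error.

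We instead control how many bad tuples can share one text. To do so, we hide a bad tuple among random skills and study how well it can be found.

### 5.1 Planting a tuple

This subsection applies to any independent finite-valued $X_1,\dots,X_k$. Suppose each $t$-set $A$ has an indicator $I_A$ that depends only on $X_A$. Put
$$N=\sum_{|A|=t}EI_A,\qquad Z(V)=\sum_{A\subseteq V}I_A,$$
and assume $N>0$. Call the sets counted by $Z(V)$ the *candidates* in $V$.

The *planted law* $\widehat P$, with expectation $\widehat E$, draws a set $T$ together with $X$:
$$\widehat P(T=A,\,X=x)=I_A(x)\Pr[X=x]/N .$$
Given $(T,X_T)$, the other coordinates keep their original product law. Give each $w\notin T$ an independent uniform arrival time in $[0,1]$. Let $R_u$ be the set that has arrived by time $u$, and let $V_u=T\cup R_u$. Let $\mathcal F_u$ be generated by $X$ and $(V_s)_{s\ge u}$. This information grows as $u$ decreases.

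For $u>0$ and $A\subseteq V$,
$$\widehat P(T=A,\,X=x,\,V_u=V)=\frac{I_A(x)}{Nu^t}\,\Pr[X=x]\,u^{|V|}(1-u)^{k-|V|}. \tag{2}$$
The arrival times after $u$ carry no further information about $T$. So, given $\mathcal F_u$, the set $T$ is uniform among the candidates in $V_u$. In particular,
$$\widehat P(v\in T\mid\mathcal F_u)=\pi_v(V_u),\qquad\text{where }\ \pi_v(V)=1-\frac{Z(V-v)}{Z(V)}. \tag{3}$$

### 5.2 The bound for total failures

**Theorem 4 (Basic).** *The $t$-tuples with error rate $1$ whose $(t-1)$-sub-tuples all have competence at least $\eta$ have measure at most*
$$\frac{\theta}{\binom kt}\exp\Big(t\int_0^1\frac{1-\eta^u}{u}\,du\Big)\ \le\ \frac{\theta\,\eta^{-t}}{\binom kt}.$$

*Proof.* Let $I_A$ indicate that $X_A$ is such a tuple. The measure in question is $N/\binom kt$, and we may assume $N>0$. We have $f=1$ wherever $Z([k])>0$, and under $\widehat P$ the vector $X$ has density $Z([k])/N$. By Jensen's inequality,
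$$\theta\ge\Pr[Z([k])>0]=N\,\widehat E[1/Z([k])]\ge Ne^{-h(1)},$$
where $h(u)=\widehat E\ln Z(V_u)$.

The function $h$ is a polynomial with $h(0)=0$. Differentiate, then use (3) and the inequality $(1-\pi)\ln\frac1{1-\pi}\le\pi$:
$$
\begin{aligned}
uh'(u)&=\widehat E\sum_{w\in R_u}\ln\frac{Z(V_u)}{Z(V_u-w)}
=\widehat E\sum_{w\in V_u:\,\pi_w<1}(1-\pi_w)\ln\frac1{1-\pi_w}\\
&\le\widehat E\sum_{w\in V_u:\,\pi_w<1}\pi_w
=\widehat E\,\big|\{v\in T: Z(V_u-v)>0\}\big| .
\end{aligned}
$$

Fix $T$, $X_T$ and $v\in T$. Let $\nu$ be the law of the coordinates outside $T$, and let $\rho$ have $\nu$-density
$$\frac{1-M_{[k]-v}}{1-M_{T-v}}\le\frac1\eta .$$
Then $KL(\rho\|\nu)\le\ln(1/\eta)$. A candidate avoiding $v$ forces $M_{[k]-v}=1$, so under $\rho$ there is none. Lemma 1, with $J=R_u$ and $p=1$, shows that $Z(V_u-v)=0$ has probability at least $\eta^u$ under $\nu$.

Hence $uh'(u)\le t(1-\eta^u)$, and integrating gives the first bound. The second follows from $1-\eta^u\le u\ln(1/\eta)$. ∎

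The second example of Section 3 shows that Theorem 4 is asymptotically exact as $\eta\to1$ and $\theta\to0$.

For illustration, take $k=16$, $t=4$ and $\theta=0.1$. The first example of Section 3 makes about $2.6\%$ of the $4$-tuples fail totally. In any model, fewer than $0.014\%$ can fail totally while all their triples have competence at least $0.8$.

## 6 Analysis of the Gap with General Error Rates

The preceding proof relied on the model erring on *every* text that contains a bad tuple. When the tuple has error rate $1/2$, say, the errors may sit on any half of those texts. Lemma 8 in the Appendix overcomes this. It shows that if irreducible tuples were too numerous, deleting one planted skill would be statistically almost invisible.

**Theorem 5 (Main).** *For $1\le t\le k$, the $\eta$-irreducible $t$-tuples have measure at most*
$$\theta\,\big(2^{13}\Lambda/k\big)^t .$$
*More generally, let $f$ be any $[0,1]$-valued function of independent finite-valued variables. Let $N_t$ be the expected number of $t$-sets $A$ with $|M_A-M_{A-v}|\ge\eta$ for all $v\in A$. Then $N_t\le\operatorname{Var}(f)\,(2^{13}\Lambda/t)^t$.*

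*Proof.* Let $I_A$ indicate the condition on $A$. Put
$$K_j=2^{10}\Big(L+\frac1{j\eta^2}\Big),\qquad b_j=K_1K_2\cdots K_j,\qquad b_0=1 .$$
Lemma 8 states that $N_j\le b_j$ for every $j$ and every function of this kind.

Fix the values $X_U$ on a set $U$ with $|U|\le t$. If $A\supseteq U$ satisfies the condition for $f$, then $A\setminus U$ satisfies it for the restricted function. Therefore
$$\sum_{A\supseteq U}E[I_A\mid X_U]\le b_{t-|U|}. \tag{4}$$

Let $D_v$ subtract from a function its average over $X_v$. The $D_v$ are commuting orthogonal projections. Define
$$W_v=\sum_{A:\ \max A=v}I_A\operatorname{sign}(M_A-M_{A-v}),\qquad W=\sum_vD_vW_v .$$
For $v\in A$ we have $E[D_vf\mid X_A]=M_A-M_{A-v}$. Hence $E[fW]\ge\eta N_t$.

Since $W_v$ depends only on $X_1,\dots,X_v$, the terms $D_vW_v$ are martingale differences. Thus $EW=0$ and
$$EW^2\le\sum_vEW_v^2\le\sum_A\ \sum_{A'\ni\max A}E[I_AI_{A'}]\le N_t\,2^{t-1}b_{t-1}.$$
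The last step applies (4) to each of the $2^{t-1}$ possible sets $U=A\cap A'$, all of which are nonempty. Cauchy–Schwarz now gives
$$N_t\le\operatorname{Var}(f)\,\frac{2^{t-1}b_{t-1}}{\eta^2}\le\operatorname{Var}(f)\,\frac{2^{11(t-1)}\Lambda^t}{(t-1)!}.$$
Since $1/(t-1)!\le t(e/t)^t\le(4/t)^t$, the general statement follows.

For symmetric $f$, the measure of irreducible tuples is $N_t/\binom kt$. Use $\binom kt\ge(k/t)^t$ and $\operatorname{Var}(f)\le\theta$. ∎

### 6.1 Both terms are necessary

**Theorem 6 (Tightness).** *Let $\eta\le1/4$ and $k\ge\Lambda$.*

*(a) Some $\mu$ and $f$ have compositionality gap at least $(2^{-11}\Lambda/k)^t$.*

*(b) For each $\theta\in(0,1]$, some $\mu$ and $f$ with loss at most $\theta$ have gap at least $(\theta/\Lambda)(2^{-11}\Lambda/k)^t$. If $t\ge\log_2(1/\eta)$, this is at least $\theta\,(2^{-14}\Lambda/k)^t$.*

*Proof.* One of $tL$ and $\eta^{-2}$ is at least $\Lambda/2$. We give a construction for each.

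*One skill of each kind.* Let $\lambda=\frac12\log_2(1/\eta)$, so that $\max(1,L/4)\le\lambda\le L/2$. Take $t$ disjoint classes of skills, each of measure $p=\lambda/k\le1/(2t)$. Let $f$ indicate that every class occurs in the text.

A tuple with one skill from each class has error $1$. A proper sub-tuple misses a class, and that class stays missing with probability at least $(1-p)^k\ge4^{-\lambda}=\eta$. So the gap is at least
$$t!\,p^t\ge\big(tL/(4ek)\big)^t.$$
For (b), shrink one class to measure $\theta/k$. The loss becomes at most $\theta$, and the lower bound is multiplied by $\theta/\lambda\ge\theta/\Lambda$.

*Too many hard skills.* Take a class of "hard" skills of measure $p=2^{-10}/(k\eta^2)\le\frac12$. Let $B\sim\mathrm{Bin}(k-t,p)$. Its standard deviation $\sigma$ is at most $1/(32\eta)$. By Chebyshev's inequality, some integer $m$ satisfies
$$\Pr[B=m]\ge\frac{3/4}{4\sigma+1}\ge2\eta .$$
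Let $f$ indicate that the text has at least $m+t$ hard skills.

A tuple of $t$ hard skills has error $\gamma=\Pr[B\ge m]\ge2\eta$. Deleting one entry lowers the error by $(1-p)\Pr[B=m]\ge\eta$, and further deletions do not raise it. So the gap is at least $p^t$.

For (b), add a disjoint "rare" class of measure $\theta/(2k)$. Let $f$ indicate that the text has a rare skill and at least $m+t-1$ hard skills. The loss is at most $\theta$. A tuple of one rare and $t-1$ hard skills has error $\gamma$. Its proper sub-tuples that keep the rare skill have error at most $\gamma-\eta$, as before. Those that omit it have error at most $\theta\gamma/2\le\gamma-\eta$, by a union bound over the position of a rare skill. So the gap is at least $p^{t-1}\theta/(2k)\ge p^t\theta/\Lambda$.

Finally, $t\ge\log_2(1/\eta)$ implies $\Lambda\le t(t+2)+4^t\le8^t$. ∎

### 6.2 Extending the bound to all tuples

**Corollary 7.** *For $1\le r\le t\le k/2$, the $t$-tuples with at least $r$ entries that are $\eta$-pivotal have measure at most*
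$$\theta\left(2^{16}\,\frac tk\Big(L+\frac1{r\eta^2}\Big)\right)^{r}.$$

*Proof.* Choose $r$ of the positions, in at most $(et/r)^r$ ways, and condition on the other $t-r$ entries. What remains is a symmetric function of $k-t+r\ge k/2$ skills, whose loss averages to at most $\theta$. If the chosen entries are all pivotal, they form an irreducible $r$-tuple for this function. Apply Theorem 5 and average. ∎

## 7 Takeaways about composition

**1. Complex text leaves little room for failures of composition.** Once $k\ge2^{14}\Lambda$, the gap is at most $\theta2^{-t}$. For fixed $\eta$, this covers tuples up to a constant fraction of the length $k$. The conclusion is informative even with no bound on the loss.

**2. Scale and text complexity act differently.** Halving the loss halves the bound, whatever $t$ is. Doubling $k$ at the same loss divides it by $2^t$.

**3. Two simple error patterns are already the worst.** Up to the constant in the base, the largest gap is attained by a model that breaks down on too many hard skills when $tL\le\eta^{-2}$. For longer tuples it is attained by a model that breaks down when $t$ kinds of skill meet.

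**4. The framework can be tested.** Theorems 4 and 5 involve only error rates, and hold for every model. A measured gap above these bounds would show that the labelled skills are dependent, or that the test items are not drawn from the text distribution. Specially built benchmarks such as [14, 18] need not satisfy either assumption.

## 8 Conclusions

When skills are mixed independently, the worst-case compositionality gap for $t$-tuples is $\theta\,(\Theta(\Lambda/k))^t$. This holds for $\eta\le1/4$ and $k\ge\Lambda$, provided $\theta=1$ or $t\ge\log_2(1/\eta)$. For shorter tuples at small loss, our upper and lower bounds differ by an additional factor $\Lambda$.

The constant $2^{13}$ has not been optimized, and for moderate $k$ only Theorem 4 gives useful numbers. It would be interesting to find the best constant, and to learn how much dependence among skills the bound tolerates.

## Appendix: A Technical Lemma about Product Spaces

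We use $I_A$, $N_t$, $K_j$, $b_j$ and $D_v$ from Theorem 5 and its proof, and the planted law of Section 5.1.

**Lemma 8 (Main).** *For every $[0,1]$-valued function $f$ of finitely many independent finite-valued variables, and every $t\ge0$, we have $N_t\le b_t$.*

*Proof.* We use induction on $t$, for all such functions at once. The case $t=0$ is trivial. Let $t\ge1$, write $N=N_t$ and $K=K_t$, and suppose for contradiction that $N>b_t$.

For nonempty $U$, inequality (4) needs only the induction hypothesis. Since $K_j\ge K$ for $j\le t$, it gives
$$\sum_{A\supseteq U}E[I_A\mid X_U]\le K^{-|U|}N. \tag{5}$$
This also holds for $U=\emptyset$. Now plant a set $T$ using the indicators $I_A$.

**Step 1: the planted set is hard to locate.** We claim that for $0<u\le1$,
$$\widehat E\sum_{v\in T}\pi_v(V_u)\le\frac{et}{Ku}. \tag{6}$$
The sum is the average of $|A\cap T|$ over the candidates $A$ in $V_u$. By Jensen's inequality it is at most $\ln(Z'/Z(V_u))$, where $Z'=\sum_{A\subseteq V_u}I_Ae^{|A\cap T|}$.

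Group the terms of $Z'$ by $U=A\cap T$ and apply (5):
$$\widehat E[Z'\mid T,X_T]\le\sum_{U\subseteq T}e^{|U|}u^{t-|U|}K^{-|U|}N=Nu^t\Big(1+\frac e{Ku}\Big)^t.$$
By (2), $\widehat E[1/Z(V_u)]\le1/(Nu^t)$. So the left side of (6) is at most
$$\ln\widehat EZ'+\ln\widehat E[1/Z(V_u)]\le t\ln\Big(1+\frac e{Ku}\Big),$$
which proves the claim.

**Step 2: marking.** Put $a=1/L\le\frac12$. Call $v\in T$ *hidden* if $\widehat E[\pi_v(V_a)\mid T,X_T]\le1/128$. At $u=a$, the right side of (6) is at most $t/256$. By Markov's inequality, the expected number of hidden elements is at least $t/2$.

Call $v\in T$ *marked* if it is hidden and $M_T-M_{T-v}\ge\eta$. The set $T^*$ of marked elements is a function of $(T,X_T)$. Replacing $f$ by $1-f$ does not change the planted law, so we may assume
$$t^*:=\widehat E|T^*|\ge t/4.$$

Among the candidates in $V$, let $\alpha_v(V)$ be the fraction in which $v$ is marked. Let $\beta_v(V)=1-\pi_v(V)$ be the fraction that omit $v$. Define
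$$p_v=\frac{\alpha_v}{\alpha_v+\beta_v},\qquad g_v=\min\Big(\frac{p_v}{1-p_v},\,1\Big),$$
with $p_v=0$ when $\alpha_v=0$, and $g_v=1$ when $p_v=1$. These quantities depend on $X$ only through $X_V$. The function $g_v$ is a $4$-Lipschitz function of $p_v$, and
$$p_v\le\pi_v,\qquad 0\le\alpha_v-\beta_vg_v\le\alpha_v\mathbf 1\{p_v>\tfrac12\}. \tag{7}$$

Let $G_v$ be the event that $v$ is marked or lies outside $T$. Given $\mathcal F_u$, the events $\{v\in T^*\}$ and $G_v$ have probabilities $\alpha_v(V_u)$ and $\alpha_v(V_u)+\beta_v(V_u)$. So every bounded $\mathcal F_u$-measurable $\varphi$ satisfies
$$\widehat E\big[\mathbf 1\{v\in T^*\}\,\varphi\big]=\widehat E\big[\mathbf 1_{G_v}\,p_v(V_u)\,\varphi\big]. \tag{8}$$

**Step 3: choosing a time at which the posterior is stable.** We claim that some $u\in[\frac12,1]$ satisfies
$$\mathcal D(u):=\widehat E\sum_{v,w\in R_u}\big(p_v(V_u)-p_v(V_u-w)\big)^2\le\frac{8t}K. \tag{9}$$
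The terms with $v=w$ are included.

Consider the polynomial $\Phi(u)=\sum_v\widehat E[\mathbf 1_{G_v}p_v(V_u)^2]$. By (8), (7) and (6),
$$0\le\Phi(u)=\widehat E\sum_{v\in T^*}p_v(V_u)\le\frac{et}{Ku}.$$
For $0<s<u$, apply (8) at both times $s$ and $u$ with $\varphi=p_v(V_u)$. This gives $\widehat E[\mathbf 1_{G_v}p_v(V_s)p_v(V_u)]=\widehat E[\mathbf 1_{G_v}p_v(V_u)^2]$, and hence
$$\Phi(s)-\Phi(u)=\sum_v\widehat E\Big[\mathbf 1_{G_v}\big(p_v(V_s)-p_v(V_u)\big)^2\Big].$$

Given $(T,X,V_u)$, the set $V_s$ arises by deleting each $w\in R_u$ independently with probability $1-s/u$. Also, $G_v$ holds whenever $v\in R_u$. Dividing by $u-s$ and letting $s\uparrow u$ therefore gives $-\Phi'(u)\ge\mathcal D(u)/u$. Thus
$$\int_{1/2}^1\mathcal D(u)\,\frac{du}u\le\Phi(\tfrac12)\le\frac{2et}K.$$
Since $2e/\ln2<8$, the claim follows. Fix such a $u$, and write $V=V_u$ and $R=R_u$.

**Step 4: a marked element is rarely exposed.** Define a probability law on pairs (outcome, $v$) by
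$$P^*(\cdot)=\frac1{t^*}\,\widehat E\sum_{v\in T^*}\mathbf 1\{\cdot\}.$$
Let $\mathcal E=\{p_v(V)>\frac12\}$. We claim that
$$P^*(\mathcal E)\le\eta/4. \tag{10}$$

Assume $P^*(\mathcal E)>0$. Let $\mathcal B=\{p_v(V_a)>\frac18\}$ and $z=(T,X_T,v)$. Given $z$, the coordinates outside $T$ and their arrival times have their original law. Since $v$ is hidden and $p_v\le\pi_v$, Markov's inequality gives
$$P^*(\mathcal B\mid z)\le1/16.$$

On $\mathcal E\setminus\mathcal B$ we have $p_v(V_a)\le p_v(V)/4$. For each $v$, the event $\mathcal E$ lies in $\mathcal F_u\subseteq\mathcal F_a$. Using (8) at time $a$ and then at time $u$,
$$t^*P^*(\mathcal E\setminus\mathcal B)=\sum_v\widehat E\big[\mathbf 1_{G_v}p_v(V_a)\mathbf 1_{\mathcal E\setminus\mathcal B}\big]\le\frac14\sum_v\widehat E\big[\mathbf 1_{G_v}p_v(V)\mathbf 1_{\mathcal E}\big]=\frac{t^*}4P^*(\mathcal E).$$
So $P^*(\mathcal B\mid\mathcal E)\ge3/4$.

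Now fix $z$ with $P^*(\mathcal E\mid z)>0$. For $w\notin T$, let $Y_w=X_w$ if $w\in R$, and let $Y_w$ be a blank symbol otherwise. The $Y_w$ are independent and determine $\mathcal E$. We can generate $R_a$ as $R\cap J$, where $J$ is independent of $Y$ and contains each index independently with probability $a/u\le2a$. Then $\mathcal B$ is determined by $(J,Y_J)$.

Apply Lemma 1 with $\nu$ the law of $Y$ and $\rho$ its law conditioned on $\mathcal E$:
$$P^*(\mathcal B\mid\mathcal E,z)\ln16-\ln2\le2a\ln\frac1{P^*(\mathcal E\mid z)}.$$
Average over $z$ under $P^*(\cdot\mid\mathcal E)$. The left side averages to at least $\frac34\ln16-\ln2=2\ln2$. By Jensen's inequality, the right side averages to at most $2a\ln(1/P^*(\mathcal E))$. Hence $P^*(\mathcal E)\le2^{-1/a}=\eta/4$, which is (10).

**Step 5: deleting a marked element has little effect.** Put $\Delta_v=M_V-M_{V-v}$. This is $\mathcal F_u$-measurable and lies in $[-1,1]$. Given $(T,X_T,R)$, the vector $X_R$ has its original product law. So for $v\in T^*$, the conditional mean of $\Delta_v$ is $M_T-M_{T-v}\ge\eta$. Using (7) and then (10), with $\alpha_v,\beta_v,g_v$ evaluated at $V$,
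$$
\begin{aligned}
\eta t^*&\le\widehat E\sum_{v\in T^*}\Delta_v=\widehat E\sum_{v\in V}\alpha_v\Delta_v\\
&\le\widehat E\sum_{v\in V}\beta_vg_v\Delta_v+t^*P^*(\mathcal E)
\le\widehat E\sum_{v\in R}g_v\Delta_v+\frac{\eta t^*}4 .
\end{aligned}\tag{11}
$$
The sum over planted coordinates has become a sum over the independent ones.

Condition on $(T,X_T,R)$ and work in $L^2$ of $X_R$. For $v\in R$ we have $\Delta_v=D_vM_V$, so
$$\sum_{v\in R}\langle g_v,\Delta_v\rangle=\Big\langle\sum_{v\in R}D_vg_v,\ M_V-\tfrac12\Big\rangle\le\frac12\Big\|\sum_{v\in R}D_vg_v\Big\|.$$
Because the $D_v$ are commuting orthogonal projections, we have the following discrete form of the Skorokhod bound:
$$\Big\|\sum_{v\in R}D_vg_v\Big\|^2=\sum_{v,w\in R}\langle D_wg_v,D_vg_w\rangle\le\sum_{v,w\in R}\|D_wg_v\|^2 .$$
The function $g_v(V-w)$ does not depend on $X_w$. Therefore
$$\|D_wg_v\|\le\|g_v(V)-g_v(V-w)\|\le4\,\|p_v(V)-p_v(V-w)\|.$$
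Remove the conditioning, and use Cauchy–Schwarz and (9):
$$\widehat E\sum_{v\in R}g_v\Delta_v\le2\sqrt{\mathcal D(u)}<6\sqrt{t/K}.$$

Together with (11) and $t^*\ge t/4$, this gives $\frac3{16}\eta t<6\sqrt{t/K}$, that is, $K<2^{10}/(t\eta^2)$. This contradicts the definition of $K=K_t$. Hence $N_t\le b_t$. ∎
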